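# Max-Sliced Mutual Information with Polynomial Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-sliced mutual information (mSMI) is the largest mutual information between $k$ features of $X$ and $k$ features of $Y$. For Gaussian data and linear features, Tsur, Goldfeld, and Greenewald showed that canonical correlation analysis (CCA) is optimal. They also proposed nonlinear features, leaving open how much these can add. We answer this question for scalar polynomial features: one polynomial of degree $D$ is worth $\Theta(D^{2/3})$ linear slices, whatever the ambient dimension. For every Gaussian pair, it captures no more information than the top $O(D^{2/3})$ canonical variables. Conversely, when the canonical correlations are bounded away from one, we construct a polynomial that captures nearly all the information in the top $\Omega(D^{2/3})$ of them. Degree $\Theta(d^{3/2})$ is therefore necessary and sufficient for scalar slices to retain a fixed fraction of the information in $d$ equally correlated pairs. For $k$ polynomials, we show that the equivalent number of linear slices lies between $\Omega(kD^{2/3})$ and $37kD$, which settles the dependence on $k$.

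## 1 Introduction

Slicing makes dependence between high-dimensional vectors accessible by measuring it through a few features. The mSMI of Tsur, Goldfeld, and Greenewald [1] selects the $k$ linear features of each vector that share the most information. For Gaussian pairs these are the leading canonical variables [1, Proposition 2]. All remaining canonical correlations are discarded, a limitation stressed in [2]. To allow richer representations, [1, Section 3.3] replaces the projections by general function classes, and lists guarantees for this variant as future work.

It is not evident what nonlinearity should buy on Gaussian data. It cannot increase the maximal correlation [3]. On the other hand, a single real number can store the digits of a whole vector, so unrestricted scalar features retain all of $\mathsf I(X;Y)$. The gain must thus depend on the complexity of the features. We measure complexity by polynomial degree, as has been done for generalized sliced Wasserstein distances [4]. Since even a quadratic feature has about $d^2/2$ parameters, one might expect the gain to grow with the dimension $d$. We show that it does not, and determine its order for scalar slices.

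### 1.1 Contributions

Write $\overline{\mathsf{SI}}_k$ for the linear mSMI and $\overline{\mathsf{SI}}_{k,D}$ for its degree-$D$ analog. For Gaussian pairs we prove
$$
(1-\epsilon)\,\overline{\mathsf{SI}}_{\lceil cD^{2/3}\rceil}(X;Y)\le\overline{\mathsf{SI}}_{1,D}(X;Y)\le\overline{\mathsf{SI}}_{\lceil CD^{2/3}\rceil}(X;Y),
$$
where $C$ is universal and $c$ depends only on $\epsilon$ and a bound on the top canonical correlation. For general $k$, our bounds are linear in $k$ and differ by a factor of order $D^{1/3}$.

The upper bounds rest on an inequality for Gaussian polynomials that may be of separate interest. For $X\sim\mathcal N(0,\mathrm I_d)$ and any polynomial $p$ of degree $D$,
$$
\operatorname{tr}\operatorname{Cov}\big(\mathbb E[X\mid p(X)]\big)\le CD^{2/3},
$$
and the order is optimal. The matrix on the left is that of sliced inverse regression [5]. Its eigenvalues were bounded in [6] under a stability assumption on the inverse regression curve, and for random link functions. Dimension-free estimates for Gaussian polynomials are known for small-ball probabilities [7], surface areas of level sets [8], and regularity of densities [9]. To our knowledge, the exponent $2/3$ is new, as is the bound for $k$ polynomials, which requires no nondegeneracy of their Jacobian.

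Our proofs borrow two ideas in particular. We restrict polynomials to random circles, following Kane [8]. For $k>1$, we run a martingale on a complex level set, following Klartag [10]. Other borrowed ingredients are credited where they appear.

## 2 Background and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $a\wedge b=\min\{a,b\}$. Differential and Shannon entropies are $\mathsf h$ and $\mathsf H$, in nats. The set of polynomial maps $\mathbb R^d\to\mathbb R^k$ of degree at most $D\ge1$ is $\mathcal P_D(d,k)$. Integrals over submanifolds are with respect to surface measure. Universal constants are denoted by $C$ and may change between lines.

**Gaussian mSMI.** A *Gaussian pair* is a jointly Gaussian $(X,Y)$ in $\mathbb R^{d_x}\times\mathbb R^{d_y}$ with nonsingular covariance. Its canonical correlations are $1>\rho_1\ge\rho_2\ge\cdots$, with $\rho_i=0$ for $i>d_x\wedge d_y$. By [1, Proposition 2],
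$$
\overline{\mathsf{SI}}_k(X;Y):=\sup_{\mathrm A,\mathrm B}\mathsf I(\mathrm A^\intercal X;\mathrm B^\intercal Y)=-\frac12\sum_{i=1}^k\log(1-\rho_i^2),\tag{1}
$$
where $\mathrm A,\mathrm B$ have $k$ columns. For $k\ge d_x\wedge d_y$ this equals $\mathsf I(X;Y)$.

**Gaussian inequalities.** We use the following known results. In the first two, $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm I_d$, where $0\le\rho\le1$.

- **(F1) Hypercontractivity** [11]. For Borel $A$, we have $\mathbb P(X\in A,X'\in A)\le\mathbb P(X\in A)^{2/(1+\rho)}$.
- **(F2) Strong data processing.** For a Markov chain $U\to X\to X'$, we have $\mathsf I(U;X')\le\rho^2\,\mathsf I(U;X)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup [11], applied given $U$.
- **(F3) I-MMSE** [12, Theorem 2]. If $\mathbb E\|X\|^2<\infty$ and $Y_t=\sqrt t\,\mathrm MX+Z$ for a matrix $\mathrm M$ and independent standard Gaussian $Z$, then $\mathsf I(X;Y_1)=\frac12\int_0^1\mathbb E\|\mathrm M(X-\mathbb E[X|Y_t])\|^2dt$.
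- **(F4) Small balls** [7]. For standard Gaussian $X$ and a nonzero polynomial $q$ of degree at most $D$, we have $\mathbb P(|q(X)|\le t\|q(X)\|_{L^2})\le CDt^{1/D}$.
- **(F5) Heat kernel comparison** [13]. On a properly embedded $n$-dimensional minimal submanifold of Euclidean space, the kernel of $e^{t\Delta}$ is at most $(4\pi t)^{-n/2}e^{-\|z-z'\|^2/4t}$. Complex submanifolds of $\mathbb C^d$ are minimal.

## 3 Polynomial Max-SMI

We now specialize the generalized mSMI of [1] to polynomial classes and compare it with CCA.

**Definition 1 (Polynomial mSMI).** The $k$-dimensional mSMI of degree $D$ is
$$
\overline{\mathsf{SI}}_{k,D}(X;Y):=\sup_{P\in\mathcal P_D(d_x,k),\ Q\in\mathcal P_D(d_y,k)}\mathsf I\big(P(X);Q(Y)\big).
$$

The coefficients are unrestricted, and $D=1$ recovers (1).

### 3.1 Limits of Polynomial Slicing

**Theorem 1 (Upper bounds).** *For every Gaussian pair and all $k,D\ge1$,*
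$$
\overline{\mathsf{SI}}_{1,D}(X;Y)\le\overline{\mathsf{SI}}_{\lceil CD^{2/3}\rceil}(X;Y),\qquad \overline{\mathsf{SI}}_{k,D}(X;Y)\le\overline{\mathsf{SI}}_{37kD}(X;Y).
$$
*Both bounds remain valid when $Y$ is not sliced at all.*

The theorem follows at once from Proposition 1 and Theorem 3 in Section 4.

### 3.2 Improving on CCA

**Theorem 2 (Achievability).** *For all $\epsilon,\bar\rho\in(0,1)$ there is $c>0$ such that, for every Gaussian pair with $\rho_1\le\bar\rho$ and all $k,D\ge1$,*
$$
\overline{\mathsf{SI}}_{k,D}(X;Y)\ge(1-\epsilon)\,\overline{\mathsf{SI}}_{k\lceil cD^{2/3}\rceil}(X;Y).
$$

The proof, in Supplement A.6, splits the leading canonical variables into $k$ blocks and encodes each block by one polynomial. Substituting (1) into the two theorems gives the following.

**Corollary 1 (Degree versus dimension).** *Fix $\rho,\alpha\in(0,1)$ and let $d_x=d_y=d$ and $\rho_1=\dots=\rho_d=\rho$. Then*
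$$
\overline{\mathsf{SI}}_{1,D}(X;Y)\big/\overline{\mathsf{SI}}_1(X;Y)=\Theta\big(d\wedge D^{2/3}\big).
$$
*The least $D$ with $\overline{\mathsf{SI}}_{1,D}(X;Y)\ge\alpha\,\mathsf I(X;Y)$ is $\Theta(d^{3/2})$. The implied constants depend only on $\rho$ and $\alpha$.*

**Remark 1 (Strong correlations).** The constant $c$ must depend on $\bar\rho$. Supplement A.3 also proves that
$$
\overline{\mathsf{SI}}_{1,D}(X;Y)\le\overline{\mathsf{SI}}_1(X;Y)+CD^{2/3}\tag{2}
$$
for every Gaussian pair. At fixed degree, the relative gain over CCA therefore vanishes as $\rho_1\to1$.

## 4 Variance Explained by Polynomial Features

For $X\sim\mathcal N(0,\mathrm I_d)$ and $P\in\mathcal P_D(d,k)$, define the explained variance
$$
\mathsf V(P):=\mathbb E\big\|\mathbb E[X|P(X)]\big\|^2=d-\mathbb E\big\|X-\mathbb E[X|P(X)]\big\|^2 .
$$
Let $\mathsf V(k,D)$ be its supremum over all such $P$ and all $d$. Linear maps give $\mathsf V(k,1)=k$.

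### 4.1 Dimension-Free Bounds

**Proposition 1 (Reduction).** *If $m\ge\mathsf V(k,D)$ is an integer, then $\mathsf I(P(X);Y)\le\overline{\mathsf{SI}}_m(X;Y)$ for every Gaussian pair and every $P\in\mathcal P_D(d_x,k)$.*

This is proven in Supplement A.1 by revealing $Y$ gradually. The posterior of $X$ stays Gaussian, so the bound on $\mathsf V$ applies at every stage.

**Theorem 3 (Explained variance).** *We have $\mathsf V(1,D)\le CD^{2/3}$ and $\mathsf V(k,D)\le37kD$.*

The proofs are in Supplements A.2–A.4. Both compare entropies of $P(X)$ with the mean logarithm of the Jacobian of $P$. The scalar bound uses the ordering of the real line. The general bound instead uses the fact that complex level sets have large area.

### 4.2 An Optimal Polynomial Encoder

**Proposition 2 (Encoder).** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all $m\ge1$, some polynomial $p:\mathbb R^m\to\mathbb R$ of degree at most $C_\epsilon m^{3/2}$ satisfies $\mathsf V(p)\ge(1-\epsilon)m$.*

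In particular, $\mathsf V(1,D)=\Theta(D^{2/3})$. The construction, in Supplement A.5, approximates a random vector quantizer by a polynomial to exponential accuracy.

**Remark 2 (Origin of the exponent).** The following heuristic guides both directions. To carry $m$ nats, a scalar feature should separate $e^m$ cells and be constant on each to within about $e^{-m}$. In the best partition into $e^m$ cells, a typical point can be rotated by an angle $\delta\approx m^{-1/2}$ before leaving its cell. At angle $\delta$ from a jump, a polynomial of degree $D$ can be flat to within about $e^{-D\delta}$. Requiring $D\delta\gtrsim m$ gives $m\lesssim D^{2/3}$.

## 5 Conclusion

We determined how far scalar polynomial slicing can improve on the Gaussian mSMI formula of [1]: degree $D$ is worth $\Theta(D^{2/3})$ canonical variables. For $k$ polynomials of fixed degree, the equivalent number of linear slices is $\Theta(k)$.

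The exponent of $D$ for $k\ge2$ remains open, and our bounds place it in $[2/3,1]$. Our results also concern population quantities only. The encoder stores information in exponentially small differences between its values, and it would be interesting to know how much of the gain an estimator can realize from polynomially many samples.

## References

[1] D. Tsur, Z. Goldfeld, and K. Greenewald. Max-sliced mutual information. *NeurIPS*, 2023. arXiv:2309.16200.

[2] A. Semenenko, I. Butakov, A. Frolov, and I. Oseledets. Curse of slicing: Why sliced mutual information is a deceptive measure of statistical dependence. arXiv:2506.04053, 2025.

[3] H. O. Lancaster. Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika*, 1957.

[4] S. Kolouri, K. Nadjahi, U. Şimşekli, R. Badeau, and G. Rohde. Generalized sliced Wasserstein distances. *NeurIPS*, 2019.

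[5] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 1991.

[6] D. Huang, S. Tian, and Q. Lin. On the structural dimension of sliced inverse regression. arXiv:2305.04340, 2023.

[7] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[8] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709, 2009.

[9] V. I. Bogachev, E. D. Kosov, and G. I. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. Amer. Math. Soc.*, 2018.

[10] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315, 2017.

[11] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*, Chapter 5. Springer, 2014.

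[12] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[13] S.-Y. Cheng, P. Li, and S.-T. Yau. Heat equations on minimal submanifolds and their applications. *Amer. J. Math.*, 1984.

[14] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.

[15] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.

[16] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

## A Proofs

### A.1 Proof of Proposition 1

Set $s_i=\rho_i^2/(1-\rho_i^2)$ and $\mathrm S=\operatorname{diag}(s_1,\dots,s_{d_x})$. Invertible affine maps preserve degrees and mutual information, and independent coordinates may be added to or removed from $Y$. We may thus assume that $X$ is standard Gaussian and $Y=Y_1$, where $Y_t=\sqrt t\,\mathrm S^{1/2}X+Z$.

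Let $U=P(X)$, so that $\mathsf I(U;Y)=\mathsf I(X;Y)-\mathsf I(X;Y|U)$. Apply (F3) to the law of $X$ and to its conditional laws given $U$. Subtracting gives
$$
\mathsf I(U;Y)=\frac12\int_0^1\sum_is_i\,\mathbb E\Big[\big(\mathbb E[X_i|U,Y_t]-\mathbb E[X_i|Y_t]\big)^2\Big]dt .
$$
Write $X=\mathbb E[X|Y_t]+(\mathrm I+t\mathrm S)^{-1/2}G$, with $G$ standard Gaussian and independent of $Y_t$. The $i$th summand equals $\lambda_is_i/(1+ts_i)$, where $\lambda_i=\mathbb E\big[\mathbb E[G_i|U,Y_t]^2\big]\in[0,1]$.

Given $Y_t$, the vector $U$ is a polynomial map of $G$ of degree at most $D$, so $\sum_i\lambda_i\le m$. Since $s_i/(1+ts_i)$ is nonincreasing in $i$,
$$
\mathsf I(U;Y)\le\frac12\sum_{i\le m}\int_0^1\frac{s_i\,dt}{1+ts_i}=\frac12\sum_{i\le m}\log(1+s_i)=\overline{\mathsf{SI}}_m(X;Y).\qquad\square
$$

### A.2 Preparations for Theorem 3

Call $P_\eta(x,x')=P(x)+\eta x'$, with $x'\in\mathbb R^k$ and $\eta>0$, a *padded* map. We have
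$$
\mathsf V(P)=\sup_g\mathbb E\big[2\langle X,g(P(X))\rangle-\|g(P(X))\|^2\big]
$$
over bounded continuous $g$, and hence $\mathsf V(P)\le\liminf_{\eta\to0}\mathsf V(P_\eta)$. It therefore suffices to treat padded maps.

Through Supplement A.4, $P\in\mathcal P_D(d,k)$ is padded, $X\sim\mathcal N(0,\mathrm I_d)$, and $U=P(X)$. For $z\in\mathbb C^d$, put
$$
J(z):=\det\big(P'(z)P'(z)^*\big)^{1/2}\ge\eta^k .
$$
Padding makes all the differential entropies below finite.

The first lemma extends Kane's surface area bound [8] to codimension $k$, by his method.

**Lemma 1.** *Let $Q\in\mathcal P_D(n,k)$ have everywhere surjective differential, and let $\gamma$ be the standard Gaussian density on $\mathbb R^n$. For every $u\in\mathbb R^k$,*
$$
a(u):=\int_{Q^{-1}(u)}\gamma\le\big(D/\sqrt{2\pi}\big)^k .
$$
*Moreover, for $G\sim\gamma$ and $J_Q=\det(Q'Q'^\intercal)^{1/2}$,*
$$
\mathsf h(Q(G))\ge\mathbb E\log J_Q(G)-k\log\big(D/\sqrt{2\pi}\big).\tag{3}
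$$

*Proof.* Let $\mathrm G$ be an $n\times(k+1)$ standard Gaussian matrix, and consider the map $w\mapsto Q(\mathrm Gw)$ on the sphere $\mathbb S^k$. By Bézout's theorem, each value has at most $2D^k$ regular preimages.

Fix $w$ and an orthonormal tangent frame $\mathrm E$ at $w$. Then $\mathrm Gw$ and $\mathrm{GE}$ are independent and standard Gaussian. Given $\mathrm Gw$, the Jacobian $|\det(Q'(\mathrm Gw)\mathrm{GE})|$ has mean $\beta_kJ_Q(\mathrm Gw)$, where $\beta_k=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$ is the mean absolute determinant of a $k\times k$ standard Gaussian matrix.

Since $\beta_k|\mathbb S^k|=2(2\pi)^{k/2}$, the area formula gives, for every measurable $g\ge0$,
$$
\mathbb E\big[g(Q(G))J_Q(G)\big]\le\big(D/\sqrt{2\pi}\big)^k\int g .
$$
By the coarea formula the left side is $\int ga$, which bounds $a$ almost everywhere. As $Q$ is a submersion, $a$ is lower semicontinuous, so the bound holds everywhere. For (3), take $g$ to be the density of $Q(G)$ and apply Jensen's inequality. $\square$

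Let $B_t$ be a Brownian motion in $\mathbb C^d$, independent of $X$, whose real and imaginary parts at time $t$ are independent $\mathcal N(0,\frac t2\mathrm I_d)$ vectors. Set $W_t=X+B_t$. Only $\operatorname{Re}W_t$ carries information about $X$.

Given $W_t$, the vector $X$ is Gaussian with covariance $\frac t{2+t}\mathrm I_d$. Thus (3) yields
$$
\mathsf h(U|W_t)\ge\mathbb E\log J(X)+\frac k2\log\frac{2\pi t}{2+t}-k\log D.\tag{4}
$$
The relative entropy of a law with respect to the standard Gaussian is at least half the squared norm of its mean. Applying this to the standard Gaussian vector $\operatorname{Re}W_2/\sqrt2$, conditionally on $U$, gives
$$
\mathsf V(P)\le4\,\mathsf I(U;W_2).\tag{5}
$$

### A.3 Proof of Theorem 3: One Polynomial

We first bound the local growth of a trigonometric polynomial. The argument adapts a classical proof of Kolmogorov's weak-type inequality.

**Lemma 2.** *Let $\phi\not\equiv0$ be a trigonometric polynomial of degree at most $D$, and let $t$ be uniform on $[0,2\pi]$. For all $\delta,n>0$,*
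$$
\mathbb P\Big(\max_{0\le s\le\delta}|\phi(t+s)|>e^n|\phi(t)|\Big)\le\frac{26D\delta}n .
$$

*Proof.* We can write $|\phi(t)|=\text{const}\cdot\prod_{j=1}^r|e^{it}-a_j|$ with $r\le2D$. Reflecting zeros across the unit circle changes only the constant, so assume $|a_j|\le1$. The case $r=0$ is trivial. Define
$$
v(w)=\sum_j\log|e^w-a_j|,\qquad\Phi(w)=\sum_j\frac1{1-a_je^{-w}} .
$$
On the half-plane $\operatorname{Re}w>0$, we have $\operatorname{Re}\Phi>0$. The horizontal derivative of $v$ is $\operatorname{Re}\Phi$, and its vertical derivative is at most $|\Phi|$ in modulus.

The Schwarz–Pick lemma gives $|\Phi'(w)|\le|\Phi(w)|/\operatorname{Re}w$. Hence $|\Phi(\delta+i(t+s))|\le e|\Phi(\delta+it)|$ for $0\le s\le\delta$. As $v$ increases horizontally,
$$
\log\frac{|\phi(t+s)|}{|\phi(t)|}\le v(\delta+i(t+s))-v(it)\le\big[v(\delta+it)-v(it)\big]+e\delta|\Phi(\delta+it)| .
$$
The bracket is nonnegative and has mean $r\delta$ by Jensen's formula. It exceeds $n/2$ with probability at most $2r\delta/n$.

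For $\lambda>0$, the function $\operatorname{Re}\frac\Phi{\Phi+\lambda}$ is nonnegative, and is at least $1/2$ where $|\Phi|\ge\lambda$. It is harmonic in the variable $e^{-w}$ on the unit disk, so its mean at $w=\delta+it$ is $r/(r+\lambda)$. Therefore $\mathbb P(|\Phi(\delta+it)|\ge\lambda)\le2r/\lambda$. Taking $\lambda=n/(2e\delta)$ bounds the total probability by $(2+4e)r\delta/n\le26D\delta/n$. $\square$

**Lemma 3.** *If $k=1$, then $\mathsf h(U)\le\mathbb E\log J(X)+CD^{2/3}$.*

*Proof.* Let $Z$ be an independent copy of $X$, and set
$$
U_t=P(X\cos t+Z\sin t),\qquad\phi(t)=\tfrac d{dt}U_t,\qquad S=|\phi(0)|=|\langle\nabla P(X),Z\rangle| .
$$
The process $\phi$ is stationary, its paths are trigonometric polynomials of degree at most $D$, and $S>0$ almost surely. Let $\nu$ and $F$ be the law and distribution function of $U$. Define
$$
N:=\min\big\{n\in\mathbb Z_{\ge1}:\ \nu([U-Se^n,U+Se^n])\ge e^{-n}\big\}.
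$$

*Step 1: $\mathbb EN\le CD^{2/3}$.* Let $0<\delta\le1$. If $N>n$, then either $|U_\delta-U|>Se^n$ or $|F(U_\delta)-F(U)|<e^{-n}$. The first event forces $\max_{[0,\delta]}|\phi|>e^n|\phi(0)|$. By stationarity and Lemma 2, it has probability at most $26D\delta/n$.

For the second event we use hypercontractivity, as in [14]. On this event, $F(U)$ and $F(U_\delta)$ lie in a common interval $[je^{-n},(j+2)e^{-n})$ for some integer $j\ge0$. Since $F(U)$ is uniform, each such interval has probability at most $2e^{-n}$, and these probabilities sum to at most $2$. Applying (F1) with $2/(1+\cos\delta)\ge1+\delta^2/4$, we obtain
$$
\mathbb P(N>n)\le\frac{26D\delta}n+4e^{-n\delta^2/4}.
$$
For $n=\lambda D^{2/3}$ with $\lambda\ge1$, choose $\delta=\lambda^{-1/4}D^{-1/3}$. The bound becomes $26\lambda^{-5/4}+4e^{-\sqrt\lambda/4}$, which is decreasing and integrable on $[1,\infty)$. Summing over $n$ proves the claim.

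*Step 2: From $N$ to entropy.* Let $L=\lceil\log S\rceil$. On the event $\{N=n,L=l\}$, the variable $U$ lies in the deterministic set
$$
\big\{u:\ \nu([u-e^{l+n},u+e^{l+n}])\ge e^{-n}\big\}.
$$
This set has Lebesgue measure at most $2e^{l+2n}$, because $\int\nu([u-r,u+r])\,du=2r$. Consequently,
$$
\mathsf h(U)\le\mathsf H(N)+\mathsf H(L)+\mathbb EL+2\,\mathbb EN+\log2 .\tag{6}
$$
An integer variable with mean distance at most $a$ from some integer has entropy at most $1+\log(3+2a)$, by comparison with a two-sided geometric law. Step 1 thus gives $\mathsf H(N)\le C\log(2D)$.

Integrating (F4) for the polynomial $\langle\nabla P(X),Z\rangle$, and using $\log x\le x$ for the upper tail, gives $\mathbb E|\log(S/\|S\|_{L^2})|\le CD^2$. Hence $\mathsf H(L)\le C\log(2D)$ as well.

Finally, $S/J(X)$ is the modulus of a standard normal variable, so $\mathbb EL\le\mathbb E\log J(X)+1$. Substituting into (6) proves the lemma. $\square$

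Lemma 3 and (4) give $\mathsf I(U;W_2)\le CD^{2/3}$. By (5), $\mathsf V(1,D)\le CD^{2/3}$. $\square$

**Proof of (2).** Standardize $X$ and pad the slice with a coordinate independent of $(X,Y)$. Given $Y$, the padded input has covariance at least $(1-\rho_1^2)\mathrm I$. By (3),
$$
\mathsf h(U|Y)\ge\mathbb E\log J(X)+\tfrac12\log(1-\rho_1^2)-\log D.
$$
Subtract this from Lemma 3. Then let $\eta\to0$, using weak lower semicontinuity of mutual information, and apply data processing to $Y$. $\square$

### A.4 Proof of Theorem 3: Several Polynomials

We show that (4) can be reversed up to an error of order $kD$. For $u\in\mathbb R^k$, let $\Sigma_u=\{z\in\mathbb C^d:P(z)=u\}$, a closed complex submanifold of complex dimension $d-k$. For $w\in\mathbb C^d$, define
$$
b(u,w):=\pi^{-(d-k)}\int_{\Sigma_u}\frac{e^{-\|z-w\|^2}}{J(z)} .
$$
We use $b(\cdot,W_2)$ as an unnormalized model for the law of $U$ given $W_2$.

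**Lemma 4.** *For every $w$, we have $\int_{\mathbb R^k}b(u,w)\,du\le(\sqrt\pi D)^k$.*

*Proof.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and let $\mathcal M=\{\operatorname{Im}P=0\}$ and $\mathrm K=P'P'^*$. The real Jacobian of $P$ is $\det\mathrm K=J^2$. That of $\operatorname{Im}P$ is $\det(\operatorname{Re}\mathrm K)^{1/2}$. The latter is at least $J$, by concavity of $\log\det$ and the identity $\operatorname{Re}\mathrm K=(\mathrm K+\overline{\mathrm K})/2$.

The Jacobian of $\operatorname{Re}P$ along $\mathcal M$ is the ratio of these two Jacobians, and so is at most $J$. The coarea formula on $\mathcal M$ gives
$$
\int b(u,w)\,du\le\pi^{-(d-k)}\int_{\mathcal M}e^{-\|z-w\|^2}.
$$
By Lemma 1, applied to $y\mapsto\operatorname{Im}P(w+y/\sqrt2)$, the last integral is at most $\pi^{d-k/2}D^k$. $\square$

**Lemma 5.** *Let $\tau=\operatorname{arsinh}\sqrt{3/2}<1.04$. Then*
$$
-\mathbb E\log b(U,W_2)\le\mathbb E\log J(X)+2k+\tau k(D-1).
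$$

*Proof.* Let $\Pi=P'^*(P'P'^*)^{-1}P'$ be the orthogonal projection onto the complex $k$-dimensional normal space of the level set. It is smooth and bounded, so the equation
$$
d\xi_t=(\mathrm I-\Pi(\xi_t))\,dB_t,\qquad\xi_0=X,
$$
has a global solution, which is a martingale. Since $P$ is holomorphic and $P'(\mathrm I-\Pi)=0$, Itô's formula shows that $\xi_t\in\Sigma_U$ for all $t$. As $\Sigma_U$ is minimal, the generator of $\xi$ on it is $\frac14\Delta$. Moreover,
$$
\mathbb E\|W_2-\xi_2\|^2=\mathbb E\Big\|\int_0^2\Pi(\xi_t)\,dB_t\Big\|^2=2k .
$$

*Step 1: A weighted area bound.* Let $\mathcal F$ be the history up to time $2$. By (F5), given $\mathcal F$, the density of $\xi_3$ on $\Sigma_U$ is at most $\pi^{-(d-k)}e^{-\|z-\xi_2\|^2}$. Therefore
$$
b(U,W_2)\ge\mathbb E\Big[J(\xi_3)^{-1}e^{\|\xi_3-\xi_2\|^2-\|\xi_3-W_2\|^2}\,\Big|\,\mathcal F\Big].
$$
The exponent is affine in $\xi_3$, so its conditional mean is $-\|\xi_2-W_2\|^2$. Jensen's inequality yields
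$$
-\mathbb E\log b(U,W_2)\le2k+\mathbb E\log J(\xi_3).
$$
Without the weight $1/J$, this step is the area bound stated after [10, Theorem 1.1].

*Step 2: Comparison with free Brownian motion.* By the Cauchy–Binet formula, $J$ is the norm of the vector of $k\times k$ minors of $P'$. These minors are polynomials of degree at most $r=k(D-1)$. Thus $\psi=\log J$ is smooth, plurisubharmonic, bounded below, and of logarithmic growth. The same holds for $\psi_s(z)=\mathbb E\psi(z+B_s)$.

The drift of $\psi_{3-t}(\xi_t)$ is $-\frac14$ times the trace of the real Hessian of $\psi_{3-t}$ over the range of $\Pi$. That range is a complex subspace, so the drift is nonpositive. Being bounded below, the process is a supermartingale, and $\mathbb E\psi(\xi_3)\le\mathbb E\psi(W_3)$.

*Step 3: Returning to real points.* Let $Z$ be an independent copy of $X$, and put $X_\theta=X\cos\theta+Z\sin\theta$ for $\theta\in\mathbb C$. For real $t$, the vector $X_t$ has the law of $X$. The vector $X_{t+i\tau}$ has the law of $X\cosh\tau+iZ\sinh\tau$, which is that of $W_3$.

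For fixed $X,Z$, the vector of minors at $X_\theta$ equals $e^{-ir\theta}q(e^{i\theta})$ for a vector polynomial $q$. Since $\log\|q\|$ is subharmonic, its mean on the circle of radius $e^{-\tau}$ is at most its mean on the unit circle. Averaging over $t$ and then over $X,Z$ gives $\mathbb E\psi(W_3)\le\mathbb E\psi(X)+r\tau$. The three steps prove the lemma. $\square$

Gibbs' inequality and Lemmas 4 and 5 give
$$
\mathsf h(U|W_2)\le\mathbb E\log J(X)+2k+\tau k(D-1)+k\log(\sqrt\pi D).
$$
Subtract (4) at $t=1$ and use $\log D\le D-1$ to obtain
$$
\mathsf I(U;W_1)-\mathsf I(U;W_2)\le k\Big(2+\tfrac12\log\tfrac32+\tau(D-1)+2\log D\Big)\le3.04\,kD .
$$
The chain $U\to\operatorname{Re}W_1\to\operatorname{Re}W_2$ is Markov, and its last two vectors have squared correlation $3/4$ in each coordinate. By (F2), the left side above is at least $\mathsf I(U;W_2)/3$. Hence (5) gives $\mathsf V(P)\le12\cdot3.04\,kD<37kD$. $\square$

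### A.5 Proof of Proposition 2

We use a random covering by caps, similar to the ball partitions of [15], and the Chebyshev amplification familiar from [16]. All constants in this proof depend only on $\epsilon$. Set $R^2=36/\epsilon$, and choose $\beta\in(0,1/3]$ with $4\beta(1+R^2)^2\le\epsilon/3$. Let $\mathcal B=\{x\in\mathbb R^m:\|x\|^2\le R^2m\}$.

**A codebook with a margin.** For $x\in\mathbb R^m$, let $\tilde x=(x,\sqrt m)$. Draw $w_1,\dots,w_N$ independently and uniformly from $\mathbb S^m$, and set
$$
b_i(x)=1-\frac{\langle w_i,\tilde x\rangle^2}{\|\tilde x\|^2},\qquad A(x)=\{i:b_i(x)\le\beta\}.
$$
For fixed $x$, the $b_i(x)$ are independent, with density proportional to $s^{m/2-1}(1-s)^{-1/2}$ on $(0,1)$. Their distribution function satisfies $F(\beta)\ge2\beta^{m/2}/(\pi m)$. Substituting $s\mapsto\lambda s$ also gives
$$
F(\lambda\beta)\le\lambda^{m/2}F(\beta)\quad(0<\lambda\le1),\qquad F(\lambda\beta)\le\lambda^mF(\beta)\quad(1\le\lambda\le2).\tag{7}
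$$
The second bound uses $1-s\le\lambda(1-\lambda s)$ for $s\le1/3$ and $1\le\lambda\le2$.

Take $N=\lceil L/F(\beta)\rceil$ for a constant $L\ge1$. Then $L\le NF(\beta)\le2L$ and $\log(N+1)=O(m)$. For a positive integer $K$ and $\eta\in(0,\log2)$, call $x$ *good* if:

1. $1\le|A(x)|\le K$;
2. no $b_i(x)$ lies in $(\beta,\beta e^{\eta/m}]$;
3. no $b_i(x)$ is smaller than $\beta e^{-K/m}$.

By Markov's inequality, the union bound, and (7), a fixed $x$ fails to be good with probability at most
$$
e^{-L}+2L/K+2L(e^\eta-1)+2Le^{-K/2}.
$$
Choose $L$, and then $K$ and $\eta$, to make this at most $\epsilon/(12R^2)$. By Fubini's theorem, we can fix a codebook for which $X\sim\mathcal N(0,\mathrm I_m)$ fails to be good with at most that probability.

Consider the quadratic polynomials
$$
\ell_i(x)=\langle w_i,\tilde x\rangle^2-(1-\beta)\|\tilde x\|^2=\|\tilde x\|^2(\beta-b_i(x)).
$$
Put $a=\beta\eta$ and $\Lambda=(1+R^2)K$. On $\mathcal B$ we have $m\le\|\tilde x\|^2\le(1+R^2)m$. Every good $x\in\mathcal B$ therefore satisfies
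$$
\ell_i(x)\in[0,\Lambda]\ \text{ for }i\in A(x),\qquad\ell_i(x)\in[-\Lambda m,-a]\ \text{ for }i\notin A(x).\tag{8}
$$

**A polynomial threshold.** Let $T_n$ be the Chebyshev polynomial of degree $n=\lceil\sqrt{2\Lambda m/a}\rceil$, and set $r(t)=T_n\big(1+\frac{t+a}{\Lambda m}\big)$. Then $|r|\le1$ on $[-\Lambda m,-a]$. For $y\ge0$ we have $1+n^2y\le T_n(1+y)\le e^{n\sqrt{2y}}$. Hence $3\le r\le\Lambda'$ on $[0,\Lambda]$, for a constant $\Lambda'$.

With $\kappa=1/(\Lambda'+1)$, the polynomial $q=\kappa(r+1)$ maps these two intervals into $[0,2\kappa]$ and $[4\kappa,1]$, respectively. Define
$$
g(t)=\sum_{l\ge3\kappa j}\binom jl q(t)^l(1-q(t))^{j-l},
$$
a polynomial of degree at most $jn$. By Hoeffding's inequality, $g$ is within $e^{-2\kappa^2j}$ of $0$ on $[-\Lambda m,-a]$, and within the same distance of $1$ on $[0,\Lambda]$.

**The encoder.** Let $\zeta=(N+1)^{-2K}/4$. Choose $c_1,\dots,c_N\in[0,1]$ so that the sums $\sum_{i\in A}c_i$ over distinct sets of size at most $K$ differ by more than $\zeta$. Independent uniform labels achieve this with probability at least $1/2$, since each pair of sets fails with probability at most $2\zeta$.

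Take $j=O(m)$ with $Ne^{-2\kappa^2j}<\zeta/2$, and define
$$
p(x)=\sum_{i=1}^Nc_i\,g(\ell_i(x)).
$$
Its degree is at most $2jn=O(m^{3/2})$. By (8), for good $x\in\mathcal B$, the value $p(x)$ is within $\zeta/2$ of $\sum_{i\in A(x)}c_i$.

**The decoder.** Given $p(x)$, select the nonempty set of size at most $K$ whose label sum is nearest, and let $i$ be its least element. Output a fixed point $\hat x$ of $\{y\in\mathcal B:b_i(y)\le\beta\}$, or $0$ if that set is empty.

For good $x\in\mathcal B$, the selected set is $A(x)$. The sine of the angle between $(x,\sqrt m)$ and $(\hat x,\sqrt m)$ is then at most $2\sqrt\beta$. The parallelogram spanned by these vectors has area at least $\sqrt m\|x-\hat x\|$, so
$$
\|x-\hat x\|^2\le4\beta(1+R^2)^2m\le\epsilon m/3 .
$$
The remaining points of $\mathcal B$ contribute at most $4R^2m\cdot\epsilon/(12R^2)=\epsilon m/3$ to the mean squared error. Points outside $\mathcal B$ contribute at most $4\,\mathbb E\|X\|^4/(R^2m)\le12m/R^2=\epsilon m/3$. The conditional expectation does at least as well as this decoder, so $\mathsf V(p)\ge(1-\epsilon)m$. $\square$

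### A.6 Proof of Theorem 2

Let $\epsilon'=\epsilon(1-\bar\rho^2)/2$, $c=\frac12C_{\epsilon'}^{-2/3}$, and $m=\lceil cD^{2/3}\rceil$. If $m=1$, linear slices suffice. Otherwise $m\le2cD^{2/3}$, so $C_{\epsilon'}m^{3/2}\le D$.

Let $\bar X,\bar Y$ collect the top $km\wedge d_x\wedge d_y$ standardized canonical variables. Then $\mathsf I(\bar X;\bar Y)=\overline{\mathsf{SI}}_{km}(X;Y)$. Split the coordinates into at most $k$ blocks of size at most $m$, and apply Proposition 2 to each block. This gives a map $P$ of degree at most $D$ with at most $k$ outputs.

Put $U=P(\bar X)$, $U'=P(\bar Y)$, $e_i=\mathbb E\operatorname{Var}(\bar X_i|U)$, and $s_i=\rho_i^2/(1-\rho_i^2)$. Within each block, the $e_i$ average to at most $\epsilon'$. Averaging over permutations of each encoder's inputs, we can arrange that $\sum_is_ie_i\le\epsilon'\sum_is_i$.

Since $\mathbb E\operatorname{Var}(\bar Y_i|U)=1-\rho_i^2+\rho_i^2e_i$, the Gaussian maximum entropy bound gives
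$$
\mathsf I(\bar X;\bar Y|U)=\mathsf h(\bar Y|U)-\mathsf h(\bar Y|\bar X)\le\frac12\sum_i\log(1+s_ie_i)\le\frac{\epsilon'}2\sum_is_i .
$$
By symmetry, the same bound holds for $\mathsf I(\bar X;\bar Y|U')$, and hence for $\mathsf I(U;\bar Y|U')$. The chain rule now yields
$$
\mathsf I(\bar X;\bar Y)-\mathsf I(U;U')=\mathsf I(\bar X;\bar Y|U)+\mathsf I(U;\bar Y|U')\le\epsilon'\sum_is_i\le\frac\epsilon2\sum_i\rho_i^2\le\epsilon\,\mathsf I(\bar X;\bar Y).
$$
Thus $\mathsf I(U;U')\ge(1-\epsilon)\,\overline{\mathsf{SI}}_{km}(X;Y)$. $\square$
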